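# Exact Topographic Order in a Network of Discretely Firing Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract:** Luttrell's objective function for a layer of neurons that fires $n$ times is studied over all reference vectors and all firing probabilities, in any dimension. The neurons form a periodic isotropic lattice, and the input is uniform on a flat torus of the same shape. The neighbourhood function is smooth, radial, of finite range, and has negative slope within that range. The range must exceed a threshold that is independent of the size of the network, and the network must be sufficiently many neighbourhoods across. If $n=1$, or if all Delaunay cells of the lattice are simplices, then the global minima are exactly the rigid, perfectly ordered maps. Otherwise the rigid maps are not even local minima. In the first case the sharp high-resolution distortion constant is also obtained for every Riemann integrable input density of bounded support.

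## 1 Introduction

The question addressed here is whether minimising a coding cost forces a neural network to be topographically ordered. Luttrell [1] derived a cost $D_1+D_2$ for neurons that fire $n$ times in response to each input. He showed that a further layer introduces a neighbourhood function like that of Kohonen [2], and he found a piecewise linear stationary solution for a chain of neurons. The order of that chain was imposed by hand, and he suggested that the calculation be extended to networks with a neighbourhood function.

For $n=1$ the same cost is the standard energy function for self-organising maps [3, 4], and the distortion of a vector quantiser on a noisy channel [5]. The classical ordering theorems concern Kohonen's algorithm in one dimension, and the difficulties in higher dimensions are surveyed in [6]. I know of no earlier result that identifies the exact global minima for arbitrarily large networks with a fixed non-trivial neighbourhood and continuous input in dimension $d\ge2$. Without a neighbourhood, the optimal distortion constant is known in the plane [7], and is the subject of Gersho's conjecture in higher dimensions [8].

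This paper proves an exact ordering theorem in every dimension. The competing networks may be folded, torn or scrambled, and may contain neurons that never fire. For sufficiently wide neighbourhoods, a hexagonal sheet is perfectly ordered for each $n$, whereas a square sheet is perfectly ordered only for $n=1$.

Three ideas are adapted from elsewhere. The lower bound in section 2.2 is modelled on the matching argument for uncoded transmission [9]. The division into ordered regions and defects follows proofs of crystallisation for pair potentials [10, 11]. The cancellation in section 2.5 plays the role of the discrete null Lagrangian in [12].

The theorem is stated and proved in section 2. In section 3 it is applied to particular lattices and to non-uniform inputs, and the need for assumptions on the neighbourhood is demonstrated.

## 2 Theory

Section 2.1 states the result. Section 2.2 separates out a non-negative measure of disorder, and section 2.3 shows that the network is almost rigid wherever this is small. Sections 2.4 and 2.5 show that disorder cannot save enough quantisation error to pay for itself. Section 2.6 treats the unstable case.

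### 2.1 Objective Function and Main Result

Let $\Gamma\subset\mathbb R^d$ be a lattice whose open Voronoi cell $V$ has unit volume. Assume that $\Gamma$ is *isotropic*, meaning that only scalar matrices commute with its group $\operatorname{Aut}\Gamma$ of orthogonal symmetries. A Delaunay cell is the full-dimensional convex hull of the lattice points on a sphere with no lattice point inside it. Call $\Gamma$ *simplicial* if all these cells are simplices.

The $M=L^d$ neurons occupy the sites of the sheet $\Lambda=\Gamma/L\Gamma$. The input $x$ is uniform on $\mathbb T=\mathbb R^d/L\Gamma$. Differences on a torus are represented by shortest vectors.

Let $H:[0,\infty)\to[0,\infty)$ be smooth, with $H'<0$ on $[0,1)$ and $H=0$ on $[1,\infty)$. The neighbourhood function and its second moment are
$$h(z)\propto H(|z|^2/\sigma^2),\qquad \sum_z h(z)=1,\qquad s_h^2=\sum_z h(z)|z|^2 .$$
Each of $n$ independent firing events occurs at site $y$ with probability $p_y(x)$, and is read out at site $z$ with probability $h(z-y)$. Thus $\Pr(z|x)=\sum_y h(z-y)p_y(x)$. Site $z$ has an arbitrary reference vector $w_z\in\mathbb T$. The objective function of [1] is $D_1+D_2=\frac2n\mathcal E$, where
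$$\mathcal E(w,p)=\int dx\,\Pr(x)\Big(\sum_z\Pr(z|x)|x-w_z|^2+(n-1)\Big|\sum_z\Pr(z|x)(x-w_z)\Big|^2\Big).\tag{1}$$

A *rigid map* is one of the form $w_z=Rz+t$, with $R\in\operatorname{Aut}\Gamma$ and $t\in\mathbb T$. For finitely supported probability distributions $p$ on $\Gamma$, define
$$Q_t(p)=\sum_jp_j|t-j|^2+(n-1)\Big|t-\sum_jp_j\,j\Big|^2,\qquad q_n(\Gamma)=\int_V\min_pQ_t(p)\,dt .$$
Local disorder is measured by
$$\operatorname{def}(y)=\inf_T\ \sigma^{-d}\sum_{|z-y|\le\sigma}\min(|w_z-Tz|^2,\sigma^2),$$
where $T$ ranges over isometries from the ball $B(y,\sigma)$ into $\mathbb T$.

**Theorem 1.** *There are positive constants $\sigma_0,\ell_0,c$, depending only on $\Gamma,H,n$, such that the following hold whenever $\sigma\ge\sigma_0$ and $L\ge\ell_0\sigma$.*

*(a) If $n=1$ or $\Gamma$ is simplicial, then every network satisfies*
$$\mathcal E(w,p)\ge s_h^2+q_n(\Gamma)+\frac cM\sum_y\operatorname{def}(y).\tag{2}$$
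*The minimum of $\mathcal E$ is $s_h^2+q_n(\Gamma)$, and the minimising $w$ are exactly the rigid maps. For $w_z=z$, the optimal encoder is almost everywhere the unique minimiser of $Q_x$.*

*(b) If $n\ge2$ and $\Gamma$ is not simplicial, then no rigid map is a local minimum of $w\mapsto\min_p\mathcal E(w,p)$.*

The distinction between the two cases enters the proof of (a) only through the following lemma. Its use of Delaunay cells is familiar from dual quantisation [13].

**Lemma 1.** *In case (a), for $t\in V$, $Q_t$ has a unique minimiser $p^t$, whose support is bounded uniformly in $t$. For $p$ supported in any fixed bounded set,*
$$Q_t(p)-Q_t(p^t)\ge\begin{cases}c\operatorname{dist}(t,\partial V)\,\|p-p^t\|&n=1,\\ c\,\|p-p^t\|^2&n\ge2.\end{cases}$$

*Proof.* For $n=1$, use $|t-j|^2-|t|^2\ge c\operatorname{dist}(t,\partial V)$ for $j\ne0$.

For $n\ge2$, let $m=\sum p_jj$. Choose a Delaunay simplex containing $m$, with circumcentre $o$ and circumradius $r$, and let $\beta(m)$ be the barycentric weights of $m$. The map $\beta$ is Lipschitz. Because $p$ and $\beta(m)$ have the same mean,
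$$Q_t(p)-Q_t(\beta(m))=\sum_jp_j(|j-o|^2-r^2).$$
The right side is at least a constant times the mass of $p$ off the vertices. By affine independence it is therefore at least $c\|p-\beta(m)\|$.

In particular, $\beta(m)$ minimises the linear part of $Q_t$ among distributions of mean $m$, so that minimum is convex in $m$. Hence $Q_t(\beta(m))$ is strongly convex, with a bounded minimiser $m^t$. Put $p^t=\beta(m^t)$ and add the two lower bounds. ∎

### 2.2 A Non-Negative Form of the Objective Function

In sections 2.2 to 2.5 all lengths are divided by $\sigma$. The neighbourhood then has range 1, and the lattice is $\varepsilon\Gamma$, with $\varepsilon=1/\sigma$. Write
$$\sum\nolimits'=\varepsilon^d\sum,\qquad [a]=\min(|a|,1).$$
The *measure* of a set of sites is $\varepsilon^d$ times its size, so $\Lambda$ has measure $|\mathbb T|$. The sheet is regarded as a subset of a second copy of $\mathbb T$, whose points are denoted by $\eta$.

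Take $\ell_0$ large enough that balls of radius $100n$ are Euclidean. A small threshold $\tau$ will be chosen first, and then $\varepsilon$ will be taken small. Constants $c,C$ depend only on $\Gamma,H,n$, except that those multiplying the quantity $\mathcal X$ below may also depend on $\tau$.

First the loss is truncated. Choose a smooth radial function $\rho$ with $\rho(a)=|a|^2$ for $|a|\le2$, with $4\le\rho(a)\le\min(|a|^2,9)$ otherwise, and constant for $|a|\ge3$. Let $\phi(a)$ be $a$ times a smooth radial cutoff, with values in $[0,1]$, that is 1 for $|a|\le2n+1$ and 0 for $|a|\ge2n+2$. For any random vector $a$,
$$\mathbb E|a|^2+(n-1)|\mathbb Ea|^2\ge\mathbb E\rho(a)+(n-1)[\mathbb E\phi(a)]^2.\tag{3}$$
This holds because $[\cdot]^2$ is 2-Lipschitz, and $2(n-1)|a|\le|a|^2-9$ when $|a|\ge2n+1$. The lower bound (2) will be proved for the truncated loss on the right of (3).

Put $Z(\eta)=\sum_z'H(|\eta-z|^2)$ and $\Psi(s)=\int_s^\infty H$, and define
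$$b(a,\zeta)=\frac{\Psi(\rho(a))-\Psi(|\zeta|^2)+H(|\zeta|^2)\,(\rho(a)-|\zeta|^2)}{Z(0)}.$$
This smooth function vanishes when $|a|=|\zeta|$, and when both lengths are at least 1. Since $\Psi''\ge0$ everywhere and $\Psi''\ge c$ on $[0,\frac12]$,
$$b(a,\zeta)\ge c\,(\kappa(a)-\kappa(\zeta))^2,\qquad \kappa(a)=\min(|a|^2,\tfrac12).\tag{4}$$
Now define
$$G(x,\eta)=\sum_z\nolimits'b(x-w_z,\eta-z),$$
$$N(x,\eta)=\frac1{Z(\eta)}\sum_z\nolimits'H(|\eta-z|^2)\big(\phi(x-w_z)-(\eta-z)\big),$$
$$F(x)=\min_p\Big(\sum_yp_yG(x,y)+(n-1)\Big[\sum_yp_yN(x,y)\Big]^2\Big).$$
At a site $y$ these reduce to $N(x,y)=\sum_zh(z-y)\phi(x-w_z)$ and
$$G(x,y)=\sum_zh(z-y)\rho(x-w_z)+\frac1{Z(0)}\sum_z\nolimits'\Psi(|x-w_z|^2)-\text{const}.$$
The middle term does not depend on $y$, and its integral over $x$ does not depend on $w$. Thus the integral of the truncated loss, optimised over the encoder, is $\int F$ plus a constant.

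Finally put
$$X(x)=\min_\eta G(x,\eta),\qquad \mathcal X=\int X .$$
Then $F\ge X\ge0$, and $X=0$ for a rigid map. The aim is to prove
$$\int F\ge\int F_{\rm rigid}+(1-C\varepsilon)\mathcal X .\tag{5}$$

### 2.3 Local Order

Choose a maximal 1-separated net of points $\omega\in\mathbb T$, and put $e_\omega=\int_{B(\omega,20)}X$. Then $\sum e_\omega\le C\mathcal X$. Call $\omega$ *good* if $e_\omega\le\tau$, and *bad* otherwise. There are at most $C\mathcal X$ bad points.

**Lemma 2.** *For each good $\omega$ there is an isometry $T_\omega$ from a ball in the sheet torus onto $B(\omega,30)$ such that*
$$\sum_z\nolimits'[w_z-T_\omega z]^2\le Ce_\omega .\tag{6}$$
*The sum is over all sites for which $w_z$ or $T_\omega z$ lies in $B(\omega,15)$, and a site outside the domain of $T_\omega$ contributes 1. Moreover, for $x\in B(\omega,14)$ and all $\eta$,*
$$[\eta-T_\omega^{-1}x]^2\le C\,(G(x,\eta)+e_\omega).\tag{7}$$

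*Proof.* Let $\eta^*(x)$ be a measurable minimiser of $G(x,\cdot)$. An isometry is first found on a small ball, and the estimate is then propagated.

Let $\mathbf e_1,\dots,\mathbf e_d$ be the coordinate vectors and $\mathbf e_0=0$. Choose $x_i$ within $1/(100d)$ of $\omega+\mathbf e_i/10$, with $X(x_i)\le Ce_\omega$. Put
$$\eta_i=\eta^*(x_i),\qquad E_i(z)=\kappa(x_i-w_z)-\kappa(\eta_i-z).$$
By (4), $\sum_z'E_i(z)^2\le Ce_\omega$. Let $A$ be the set of sites within $1/4$ of $\eta_0$, and $A'$ the subset on which every $|E_i|\le1/100$. Then $A\setminus A'$ has measure at most $Ce_\omega$.

On $A'$ one has successively $|x_0-w_z|<0.27$, $|x_i-w_z|<0.39$ and $|\eta_i-z|^2<0.17$. So none of the values of $\kappa$ is truncated. In coordinates centred at $x_0$ and $\eta_0$,
$$E_i(z)-E_0(z)=|x_i|^2-|\eta_i|^2-2x_i\cdot w_z+2\eta_i\cdot z .$$
The vectors $x_1,\dots,x_d$ are a uniformly well-conditioned basis. Hence, on $A'$,
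$$w_z=Yz+t+O\Big(\sum_i|E_i(z)|\Big)$$
for a bounded matrix $Y$ and a bounded vector $t$.

Substitution in $E_0$ shows that the polynomial $|Yz+t|^2-|z|^2$ has mean square $O(e_\omega)$ on $A$. For small $\varepsilon$, its coefficients are therefore $O(\sqrt{e_\omega})$. In particular $Y^{\mathsf T}Y=I+O(\sqrt{e_\omega})$, and $t$ is small. Replacing $Y$ by its orthogonal polar factor gives an isometry $T$ for which (6) holds over the sites with $Tz\in B(\omega,1/10)$.

To propagate this, note that for $a\in B(m,1/2)$ and any $a'$,
$$[a-a']^2\le C\int_{B(m,1/10)}(\kappa(x-a)-\kappa(x-a'))^2\,dx.\tag{8}$$
Indeed, if $|a-a'|\ge2$, the difference in the integrand has modulus at least $0.14$. Otherwise its modulus is at least the smaller of $0.14$ and the modulus of an affine function with gradient $2(a-a')$. For small $\varepsilon$ the same argument applies with $\sum'$ in place of the integral.

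The discrete form of (8), together with (4), gives for $x\in B(m,1/2)$
$$[\eta-T^{-1}x]^2\le C\,G(x,\eta)+C\sum_{Tz\in B(m,1/10)}\nolimits'[w_z-Tz]^2.\tag{9}$$
Next apply (8) to each site for which $w_z$ or $Tz$ lies in $B(m,1/2)$. Insert $\kappa(\eta^*(x)-z)$ between the two terms, and use (4) and $\sum_z'(\kappa(\eta-z)-\kappa(\eta'-z))^2\le C[\eta-\eta']^2$. The sum over these sites satisfies
$$\sum_z\nolimits'[w_z-Tz]^2\le C\int_{B(m,1/10)}\big(X(x)+[\eta^*(x)-T^{-1}x]^2\big)\,dx .$$
Sites outside the domain of $T$ are included, since for them $\kappa(T^{-1}x-z)=1/2$.

Combined with (9), this extends (6) from $B(m,1/10)$ to $B(m,1/2)$. A bounded number of repetitions proves (6), and (9) then gives (7). ∎

Two charts whose central parts contain the same site nearly agree. Precisely, if $T_\omega z\in B(\omega,13)$ and $T_{\omega'}z\in B(\omega',13)$, then both isometries approximate $w$ on $B(z,1)$. Their values at $z$ and their linear parts therefore differ by at most $C\sqrt{e_\omega+e_{\omega'}}$.

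Let $\mathcal G$ be the set of sites $y$ with $T_\omega y\in B(\omega,2)$ for some good $\omega$. Fix such an $\omega(y)$, and write $T_y$ for its isometry and $R_y$ for the linear part. Let $\mathcal I$ be the set of sites $y$ for which every site within distance 10 belongs to $\mathcal G$.

**Lemma 3.** *If $y\in\mathcal G\setminus\mathcal I$, there is a bad net point within distance 13 of $\omega(y)$. The set $\Lambda\setminus\mathcal I$ has measure at most $C\mathcal X$.*

*Proof.* Take $y'\notin\mathcal G$ within distance 10 of $y$, and a net point $\omega'$ within distance 1 of $T_yy'$. Suppose $\omega'$ were good. Two applications of (6) give a site $z\in B(y',1/4)$ for which both $T_yz$ and $T_{\omega'}z$ are within $1/10$ of $w_z$. Then $T_{\omega'}y'\in B(\omega',2)$, a contradiction. This proves the first assertion, and bounds the measure of $\mathcal G\setminus\mathcal I$.

For $z\notin\mathcal G$, choose $\omega$ within distance 1 of $w_z$. If $\omega$ is good, then $z$ contributes 1 to (6). If $\omega$ is bad, integrate the inequality $X(x)\ge c\sum_z'\Psi(|x-w_z|^2)-C$. This shows that the sites assigned to $\omega$ have measure at most $C(1+e_\omega)\le Ce_\omega/\tau$. Now sum over $\omega$. ∎

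For $z\in\mathcal G$, set $\hat w_z=w_z$ if $|w_z-T_zz|\le1$, and $\hat w_z=T_zz$ otherwise. For $y\in\mathcal I$ and lattice vectors $|v|\le10$, define the bounded displacements
$$u_y(v)=T_y^{-1}\hat w_{y+v}-(y+v).$$
Let $\Delta_y^2$ be the sum of $e_\omega$ over the good net points within distance 15 of $\omega(y)$. Then $\Delta_y^2\le C\tau$. The agreement of charts gives
$$|R_y-R_{y+v}|\le C\Delta_y,\qquad |u_y(v)|\le[w_{y+v}-T_{y+v}(y+v)]+C\Delta_y .$$
Together with (6), this yields
$$\sum_v\nolimits'|u_y(v)|^2\le C\Delta_y^2,\qquad \sum_{y\in\mathcal I}\nolimits'\big(\Delta_y^2+|u_y(v)|^2\big)\le C\mathcal X\quad\text{for each }v.\tag{10}$$

### 2.4 The Cost of Discrete Firing

The difference $F-X$ is now bounded below to first order in the displacements. Every error term vanishes at a rigid map, which is what permits an exact result.

**Lemma 4.** *In case (a) there are disjoint sets $U_y\subset\mathbb T$, for $y\in\mathcal I$, which cover all but a volume $C\mathcal X$, such that*
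$$\varepsilon^{-d}|U_y|=1+\sum_v\nolimits'k_0(v)\cdot u_y(v)+O(\Delta_y^2),\tag{11}$$
$$\varepsilon^{-d-2}\int_{U_y}(F-X)\ge J+\sum_v\nolimits'k_1(v)\cdot u_y(v)-C\Delta_y^2.\tag{12}$$
*Equality holds for rigid maps. The number $J$ and the kernels $k_i$ are uniformly bounded, and do not depend on $w,y,L$. The kernels are supported in $|v|\le2$, and*
$$\sum_v\nolimits'k_i(v)=0,\qquad \sum_v\nolimits'k_i(v)v^{\mathsf T}=\mu_iI,\qquad \mu_0=1.\tag{13}$$

*Proof.* Use coordinates in which $y=0$ and $T_y$ is the identity, and drop the subscript $y$. A superscript 0 denotes the value for $w_z=z$.

*Step 1: expansion.* Call a quantity *regular* if it equals its rigid value plus $\sum'_{|v|\le2}k(v)u(v)+O(\Delta^2)$, for a uniformly bounded kernel independent of $w,y,L$. By (10), the linear term is $O(\Delta)$. Smooth functions of bounded regular quantities are regular.

For $|x|,|\eta|\le1/2$, the functions $G,N$ and their derivatives up to order four are regular. To see this, note that a site with $|z|>2$ contributes only if $|w_z|\le3/2$. These sites, and the nearby sites with $\hat w_z\ne w_z$, have measure $O(\Delta^2)$ by (6). Taylor's theorem applies to the remaining terms.

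On the same region $N^0=x-\eta$. Also $G^0(x,x)=0$, and $G^0\ge c|x-\eta|^2$ by (9).

*Step 2: the cells.* Put
$$\widehat G=G+(n-1)[N]^2 .$$
On the diagonal, $\partial_\eta\widehat G^0=0$ and $-\partial_x\partial_\eta\widehat G^0=\partial_\eta^2\widehat G^0\ge cI$. For small $\tau$, the implicit function theorem gives a constant $r_0$ such that, for $|\eta|\le1/4$, there is a unique $\xi(\eta)\in B(\eta,r_0)$ with
$$\partial_\eta\widehat G(\xi(\eta),\eta)=0 .$$
Both $\xi$ and $\nabla\xi$ are regular, and $\xi^0$ is the identity.

Fix $x=\xi(\eta)$. Put $\nu=N(x,\eta)=O(\Delta)$ and
$$K(\eta')=G(x,\eta')+2(n-1)\,\nu\cdot N(x,\eta').$$
This function is critical at $\eta$, and strongly convex on a ball of fixed radius about $\eta$. Outside that ball, (7) and the boundedness of $N$ bound it below by a positive constant, whereas $K(\eta)=O(\Delta)$. Thus, on the whole sheet torus,
$$K(\eta')-K(\eta)\ge c\,[\eta'-\eta]^2.\tag{14}$$
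Because $N$ is bounded and $\nu$ is small, $[N]^2\ge2\nu\cdot N-|\nu|^2$. It follows that $\eta$ is the unique global minimiser of $\widehat G(x,\cdot)$.

This characterisation does not refer to a chart. Hence $\xi$ is injective, and the sets $U_y=\xi(\varepsilon V)$ are disjoint for different $y$. Equation (11) follows from $\varepsilon^{-d}|U_y|=\int_V\det\nabla\xi(\varepsilon t)\,dt$.

*Step 3: the encoder.* Let $\eta=\varepsilon t$, with $t\in V$. Firing only at site 0 gives $F(x)=O(\Delta+\varepsilon)$. So for $n\ge2$ the truncation in the definition of $F$ is inactive at a minimiser, and for $n=1$ that term is absent. Completing the square gives
$$F(x)=\widehat G(x,\eta)+\varepsilon^2\min_p\mathcal Q(p),\qquad \mathcal Q(p)=\sum_jp_jA_j+(n-1)\Big|\sum_jp_jB_j\Big|^2,$$
where
$$A_j=\varepsilon^{-2}(K(\varepsilon j)-K(\eta)),\qquad B_j=\varepsilon^{-1}(N(x,\varepsilon j)-\nu).$$

Put $m_j=\min(|j-t|,1/\varepsilon)$. Then $A_j\ge cm_j^2$ by (14), and $|B_j|\le Cm_j$. Since $A_0$ and $B_0$ are bounded, an optimal $p$ has $(n-1)\bar B$ bounded, where $\bar B=\sum p_jB_j$. Its support consists of minimisers of $A_j+2(n-1)\bar B\cdot B_j$. Therefore only sites with $|j|\le C$ occur.

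For these $j$, Taylor's integral formula expresses $A_j$ through second derivatives of $K$, because $\nabla K(\eta)=0$. Similarly it expresses $B_j$ through first derivatives of $N$. Both are therefore regular, uniformly in $\varepsilon$. Their rigid values are
$$A_j^0=|t-j|^2+a(t),\qquad B_j^0=t-j,$$
with $a(t)$ bounded and independent of $j$. Thus $\mathcal Q^0=Q_t+a(t)$, and $\mathcal Q-\mathcal Q^0$ is $C\Delta$-Lipschitz in $p$.

Apply Lemma 1. For $n\ge2$ it gives $\min\mathcal Q\ge\mathcal Q(p^t)-C\Delta^2$. For $n=1$, the distribution $p^t$ remains optimal except on a subset of $V$ of volume $O(\Delta)$, on which the error is $O(\Delta)$. Since $\widehat G\ge X$, in both cases
$$\varepsilon^{-d-2}\int_{U_y}(F-X)\ge\int_V\mathcal Q(p^t)\det\nabla\xi(\varepsilon t)\,dt-C\Delta^2 .$$
The integral on the right is regular, which proves (12). Equality holds for a rigid map.

*Step 4: coverage.* Let $x\in B(\omega,1)$ with $\omega$ good, and let $\eta$ minimise $\widehat G(x,\cdot)$. By (6), $\widehat G(x,T_\omega^{-1}x)\le C\sqrt\tau$. By (7), $|\eta-T_\omega^{-1}x|\le C\tau^{1/4}$. Hence a site $y$ nearest to $\eta$ belongs to $\mathcal G$.

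If $y\in\mathcal I$, the agreement of charts and the uniqueness in step 2 give $x=\xi(\eta)$. Thus $x\in U_y$, apart from a null set of cell boundaries. If $y\notin\mathcal I$, Lemma 3 places a bad net point within a bounded distance of $x$. So almost every uncovered input is within a bounded distance of a bad point, and the uncovered volume is at most $C\mathcal X$.

*Step 5: the moments.* Since $p^t$ is unique, the construction respects the lattice symmetries. Therefore $k_i(Rv)=Rk_i(v)$ for $R\in\operatorname{Aut}\Gamma$. Taking $R=-I$ gives the first identity in (13), and isotropy gives the second.

To find $\mu_0$, apply the local expansion to the dilation $w_z=(1+s)z$. Then $\xi(\eta)-(1+s)\eta$ is $\varepsilon\Gamma$-periodic, so its divergence has mean zero on a cell. Hence $\varepsilon^{-d}|U_y|=1+ds+O(s^2)$, which gives $\mu_0=1$. ∎

### 2.5 Global Order

A linear term in (12) could outweigh the quadratic cost of a small displacement. The next lemma shows that these terms cancel when summed over the network, even though the local orientations $R_y$ may drift arbitrarily far.

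**Lemma 5.** *Let $S(v)=\sum'_{y\in\mathcal I}(u_y(v)-u_y(0))$. There is a matrix $\Sigma$ such that $S(v)=\Sigma v+O(\mathcal X/\varepsilon)$ for lattice vectors $|v|\le2$.*

*Proof.* Let $|v|,|v'|\le5$ and $y,y+v\in\mathcal I$. Put
$$R=R_y^{\mathsf T}R_{y+v},\qquad U=u_{y+v}(v')-u_{y+v}(0).$$
The definitions give the exact identity
$$u_y(v+v')-u_y(v)=U+(R-I)v'+(R-I)U .$$
Since $R$ is orthogonal, the symmetric part of $R-I$ is $O(\Delta_y^2)$. Sum over $y$, using (10) for the quadratic terms and Lemma 3 for the omitted sites. This gives
$$S(v+v')-S(v)-S(v')=W(v)v'+O(\mathcal X),\tag{15}$$
where $W(v)$ is an antisymmetric matrix.

Consider $\theta(v,v',v'')=v''\cdot W(v)v'$, for lattice vectors of length at most 5. It is antisymmetric in its last two arguments. By (15), it is symmetric in its first two up to $O(\mathcal X)$. Alternating the two interchanges three times restores the original order of the arguments and reverses the sign. Therefore $\theta=O(\mathcal X)$, and the right side of (15) is $O(\mathcal X)$.

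Let $\Sigma$ agree with $S$ on $\varepsilon$ times a fixed basis of $\Gamma$. Any lattice vector with $|v|\le2$ can be reached from 0 by $O(1/\varepsilon)$ signed basis steps, staying within distance 5 of the origin. Adding the errors proves the lemma. ∎

*Proof of Theorem 1(a).* By (13) and Lemma 5,
$$\sum_{y\in\mathcal I}\nolimits'\sum_v\nolimits'k_i(v)\cdot u_y(v)=\sum_v\nolimits'k_i(v)\cdot S(v)=\mu_i\operatorname{tr}\Sigma+O(\mathcal X/\varepsilon).$$
Both $\sum|U_y|$ and the measure of $\mathcal I$ equal $|\mathbb T|+O(\mathcal X)$. Summing (11) therefore gives $\operatorname{tr}\Sigma=O(\mathcal X/\varepsilon)$. Summing (12), and using $F\ge X$ outside the cells, now gives
$$\int F\ge\mathcal X+\varepsilon^2J|\mathbb T|-C\varepsilon\mathcal X .$$
This is (5). Choose $\varepsilon$ so small that $C\varepsilon\le1/2$.

For a rigid map, step 3 shows that the optimal encoder for the truncated loss is given by Lemma 1. It uses only sites within $C\varepsilon$ of the input, so (3) is an equality for it. In the original units its cost is $s_h^2+q_n(\Gamma)$.

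In the rescaled units, (6) and Lemma 3 give $\sum'_y\operatorname{def}(y)\le C\mathcal X$. This proves (2).

At a minimum, every $\operatorname{def}(y)$ vanishes. The local isometries at neighbouring sites agree on an affine basis, so they continue to a single map $w_z=Rz+t$ with $R$ orthogonal. Periodicity requires $R\Gamma\subset\Gamma$, and hence $R\in\operatorname{Aut}\Gamma$. ∎

### 2.6 Instability of Non-Simplicial Sheets

*Proof of Theorem 1(b).* Return to the original units, and take $w_z=z$. The argument of step 3, up to the use of Lemma 1, holds for every $\Gamma$. It shows that every measurable choice of minimisers of $Q_x$ is an optimal encoder.

By convexity, a distribution $p$ of mean $m$ minimises $Q_x$ if it is supported on the lattice points nearest to
$$o=nx-(n-1)m .$$
Let $o$ be the circumcentre of a Delaunay cell that is not a simplex. Its vertices have a non-zero affine dependence $\alpha$, so $\sum\alpha_j=0$ and $\sum\alpha_jj=0$.

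Let $m$ range over a small ball inside this cell. Choose $p$ with mean $m$, supported on the vertices and bounded below on all of them. On the corresponding ball of inputs $x$, both $p$ and $p+s\alpha$ are optimal for small $s$. For these inputs, the gradient of the integrand of (1) with respect to $w_z$ is
$$-2(h*p)(z)\,(o-z).$$

If the rigid map were a local minimum, the integrated gradient would vanish for every optimal encoder. Subtracting the gradients for the two encoders gives $(h*\alpha)(z)(o-z)=0$ for all $z$. Thus $h*\alpha$ is supported on at most one point. Its sum is zero, so it vanishes.

The supports do not wrap around the torus, so this is a convolution on $\Gamma\cong\mathbb Z^d$. It cannot vanish, because a product of non-zero Laurent polynomials is non-zero. ∎

## 3 Examples

Section 3.1 evaluates the minimum for familiar lattices. Section 3.2 treats non-uniform input. Section 3.3 shows that a cube-shaped neighbourhood does not produce rigid order.

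### 3.1 Chains, Square Sheets and Hexagonal Sheets

The assumptions $\sigma\ge\sigma_0$ and $L\ge\ell_0\sigma$ are retained. For $n\ge2$, convex duality gives
$$\min_pQ_x(p)=\max_o\Big(\operatorname{dist}(o,\Gamma)^2-\frac n{n-1}|o-x|^2\Big).\tag{16}$$

**Chain.** For $\Gamma=\mathbb Z$ and $0\le x\le\frac12$, the maximiser is $o=\min(nx,\frac12)$. A neuron therefore fires with probability 1 within distance $1/(2n)$ of its reference vector, and this probability falls linearly to 0 at distance $1-1/(2n)$. This is the encoder found in [1]. Theorem 1 shows that it is globally optimal, that the ordering is forced, and that
$$\min(D_1+D_2)=\frac{2s_h^2}n+\frac{2n-1}{6n^2}.$$

**Square and cubic sheets.** For $\Gamma=\mathbb Z^d$ and $n=1$, the minimum is $2s_h^2+d/6$, and only rigid maps attain it. For $d\ge2$ the Delaunay cells are cubes, so the rigid maps are unstable for each $n\ge2$.

**Hexagonal sheet.** Folding $o$ by the reflections of the lattice reduces (16) to the right triangle formed by a site, an edge midpoint and a circumcentre. Write
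$$x=(t_1a_1,t_2a_2),\qquad 0\le t_2\le t_1\le1,\qquad a_1^2=3a_2^2=\frac1{2\sqrt3}.$$
The maximiser has coordinates $a_i\min(nt_i,1)$. Integration gives
$$q_n=a_1^2\,\frac{5-n^{-1}-n^{-2}}6+a_2^2\,\frac{3-3n^{-1}+n^{-2}}6=\frac{9-3n^{-1}-n^{-2}}{18\sqrt3},$$
which is also the familiar value when $n=1$.

The lattice $A_d^*$ is isotropic and simplicial in every dimension [14]. It is hexagonal for $d=2$ and body-centred cubic for $d=3$. Part (a) therefore applies to at least one sheet for every pair $(d,n)$.

### 3.2 Non-Uniform Input

The next result has the form of Zador's theorem [15], but its constant is explicit in every dimension. The scalar case with $n=1$ was studied in [16].

**Theorem 2.** *Assume case (a) of Theorem 1, and fix $\sigma\ge\sigma_0$. Let the input and the reference vectors lie in $\mathbb R^d$, and let the input have a Riemann integrable density $P$ of bounded support. For the sheets $\Gamma/L\Gamma$,*
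$$\lim_{L\to\infty}M^{2/d}\inf(D_1+D_2)=\frac2n\big(s_h^2+q_n(\Gamma)\big)\Big(\int P^{d/(d+2)}\Big)^{(d+2)/d}.$$

*Proof.* The cost (1) is monotone in $P$. It therefore suffices to treat step functions, not necessarily normalised, with positive values $P_i$ on finitely many disjoint cubes.

Put $I=\int P^{d/(d+2)}$ and $E=s_h^2+q_n(\Gamma)$. Magnify the $i$-th cube by $\lambda P_i^{1/(d+2)}$, where $\lambda^dI=(1\pm\theta)M$ and $\theta>0$ is small. The magnified cubes have total volume $(1\pm\theta)M$. The cost becomes $\lambda^{-d-2}$ times the unweighted integral of the magnified loss.

Cut $\mathbb T$ into $k^d$ congruent parallelepipeds. Here $k$ is large depending on $\theta$ and $P$, but is independent of $L$.

With the minus sign, translates of these tiles cover the magnified cubes, even after a margin of width $2\sigma$ is removed from each tile. Assign each tile to one cube, and use the rigid network on it. The cost is at most $\lambda^{-d-2}EM$.

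With the plus sign, disjoint translates of all the tiles fit inside the magnified cubes. Given any network, move each tile back to $\mathbb T$, together with its encoder and the reference vectors that it contains. Put all remaining reference vectors on a tile boundary. The truncated loss is unchanged at inputs more than $(2n+2)\sigma$ from the tile boundaries. The other inputs have volume $O(L^{d-1})$ and bounded truncated loss. Since (2) was proved for the truncated loss, the original cost is at least $\lambda^{-d-2}(EM-O(L^{d-1}))$.

Let $L\to\infty$, and then let $\theta\to0$. ∎

### 3.3 Cube-Shaped Neighbourhoods

Take $\Gamma=\mathbb Z^d$, with $d\ge2$ and $n=1$. Let $h$ be uniform on a centred cube of $m^d$ sites, with $m$ odd. A rigid map then has $\mathcal E=dm^2/12$.

Let $L$ be a multiple of $m$, and divide the sheet into blocks of side $m$. Give all sites in a block the same reference vector, and allow only its central site to fire. This network is an ordinary vector quantiser, whose code vectors can be assigned to the blocks in any order. Placing them on the product of a hexagonal lattice and a cubic lattice gives
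$$\mathcal E=m^2\Big(\frac5{18\sqrt3}+\frac{d-2}{12}+o(1)\Big)<\frac{dm^2}{12}$$
for large $L$. Thus width alone does not force rigid order. The case $m=1$ also shows that Theorem 1(a) needs a lower bound on $\sigma$.

## 4 Conclusions

For uniform periodic input and a sufficiently wide radial neighbourhood of finite range, minimising $D_1+D_2$ on an isotropic sheet produces perfect order precisely when $n=1$ or the sheet is simplicial. This holds in every dimension, and the required width does not grow with the network. The thresholds have not been evaluated numerically. The proof does not cover Gaussian neighbourhoods of infinite range, exact minima for sheets with boundaries, or the convergence of any training algorithm. The minimising networks in the unstable case remain to be determined.

## References

[1] S P Luttrell. Some theoretical properties of a network of discretely firing neurons. arXiv:1505.00444, 2015.

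[2] T Kohonen. *Self-organisation and associative memory*. Springer, 1989.

[3] S P Luttrell. Hierarchical self-organising networks. In *Proc. IEE Conference on Artificial Neural Networks*, 2–6, 1989.

[4] T Heskes. Energy functions for self-organizing maps. In *Kohonen Maps*, Elsevier, 1999.

[5] N Farvardin. A study of vector quantization for noisy channels. *IEEE Trans. Inform. Theory*, 36:799–809, 1990.

[6] M Cottrell, J C Fort and G Pagès. Theoretical aspects of the SOM algorithm. *Neurocomputing*, 21:119–138, 1998.

[7] L Fejes Tóth. *Lagerungen in der Ebene, auf der Kugel und im Raum*. Springer, 1953.

[8] A Gersho. Asymptotically optimal block quantization. *IEEE Trans. Inform. Theory*, 25:373–380, 1979.

[9] M Gastpar, B Rimoldi and M Vetterli. To code, or not to code: lossy source-channel communication revisited. *IEEE Trans. Inform. Theory*, 49:1147–1158, 2003.

[10] F Theil. A proof of crystallization in two dimensions. *Comm. Math. Phys.*, 262:209–236, 2006.

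[11] L Flatley and F Theil. Face-centered cubic crystallization of atomistic configurations. *Arch. Ration. Mech. Anal.*, 218:363–416, 2015.

[12] S Conti, G Dolzmann, B Kirchheim and S Müller. Sufficient conditions for the validity of the Cauchy–Born rule close to SO(n). *J. Eur. Math. Soc.*, 8, 2006.

[13] G Pagès and B Wilbertz. Intrinsic stationarity for vector quantization: foundation of dual quantization. arXiv:1010.4642, 2010.

[14] J H Conway and N J A Sloane. *Sphere packings, lattices and groups*. Springer, third edition, 1999.

[15] P L Zador. Asymptotic quantization error of continuous signals and the quantization dimension. *IEEE Trans. Inform. Theory*, 28:139–149, 1982.

[16] S P Luttrell. Code vector density in topographic mappings: scalar case. *IEEE Trans. Neural Networks*, 2:427–436, 1991.
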